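# The Parallel Complexity of Minimizing a Homogeneous Function

Claude

*Autonomous unpublished manuscript*

The homogeneous algorithm of Jacobson and Oksman, later modified by Jacobson and Pels, minimizes a homogeneous function of $n$ variables with $n+2$ successive evaluations of the function and its gradient, provided that the resulting linear equations are independent. We ask how many of these evaluations have to wait for one another.

In this paper we show that about $n^{1/3}$ do. Consider locally Lipschitz homogeneous functions, convex or not, with a unique minimum and a condition number bounded by a power of $n$. Given that bound and a ball containing the minimizer, a randomized algorithm in real arithmetic finds the exact minimizer, with high probability, in $O((n\ln n)^{1/3})$ rounds of polynomially many evaluations. This order is optimal when the bound on the condition number is at least $n$. For convex functions of the class, $O(n)$ evaluations in $O(n^{1/3}\ln^{2/3}n)$ rounds suffice. The same procedure gives a locally superlinear method at isolated sharp minima of nonhomogeneous functions that are semismooth of positive order.

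## 1. INTRODUCTION

In [1] it was observed that each evaluation of a homogeneous function and its gradient gives a linear equation for the minimizer, the degree and the scaled minimum value. In [2] the resulting algorithm was safeguarded so that convergence could be proved for general functions. One of the safeguards is a restart whenever a new equation is nearly dependent on the old ones. Straeter and Markos [3] proposed a version for parallel computers. The time that parallelism can save depends on how quickly independent equations can be collected. For a quadratic, one batch of random points gives $n$ independent gradients. For a function defined by a maximum, a very large batch may give gradients that all lie in a small subspace.

Nemirovski [4] introduced the number of rounds of simultaneous evaluations as a measure of complexity. Bubeck et al. [5] studied convex Lipschitz functions on a ball, with polynomially many evaluations per round. Up to logarithms, they proved that $\sqrt n$ rounds are necessary for accuracy $n^{-1/4}$ and that $n^{1/3}\epsilon^{-2/3}$ rounds suffice for accuracy $\epsilon$; see also [6]. Cutting-plane methods use $O(n\ln(1/\epsilon))$ rounds. At high accuracy these upper bounds, like that of [1], are at least linear in $n$.

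In this paper we determine the number of rounds for homogeneous functions. Let $\kappa$ be the condition number defined in Section 2 and $Q$ the number of evaluations per round. For large $n$, $n\le\kappa\le\exp(n/\ln(nQ))$ and $Q\ge(32\kappa)^3n^2$, the optimal number of rounds for exact minimization is

$$\Theta\big((n\ln^2\kappa/\ln Q)^{1/3}\big).$$

Neither convexity nor independence of the equations is assumed. For convex functions the same formula holds for all $Q\ge n$, and for $Q$ up to about $n^{2/3}$ the speedup over [1] is proportional to $Q$. Section 6 treats isolated sharp minima of nonhomogeneous functions. There the method of Charisopoulos and Davis [7] uses the minimum value and up to $n$ successive evaluations for each superlinear step. Ours does not use the minimum value and, for polynomial $\kappa$, takes about $n^{1/3}$ rounds, at the price of more evaluations.

Several ingredients come from earlier work. The use of one Gaussian sample to learn about nearby Gaussian distributions is from [5]. Our lower bound adapts the staggered maximum of [4]. The balance between the size $k$ of a block and its relative fluctuation $k^{-1/2}$ appears in work on parallel search for matroid bases [8, 9].

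## 2. PRELIMINARIES

Let $n\ge2$, $\kappa\ge1$, a point $x_0\in R^n$ and a radius $r>0$ be given. The class $\mathcal H(n,\kappa)$ consists of the functions

$$F(x)=\bar\omega+c\,H(x-\beta)^\gamma,\qquad c>0,\quad\gamma\ge1,\quad\|\beta-x_0\|\le r,\tag{1}$$

where $H$ is positively homogeneous of degree one, is $\kappa$-Lipschitz, and satisfies $H(z)\ge\|z\|$. The quantities $H,\beta,\gamma,c,\bar\omega$ are unknown. Every locally Lipschitz function that has a unique minimum and is homogeneous about it has this form for some $\kappa$ and $r$. If $F$ is convex, so is $H$, being the gauge of a convex set. For a quadratic, the least $\kappa$ is the square root of the condition number of the Hessian.

An *evaluation* at $x$ returns $F(x)$ and $g(x)$. Here $g$ is a fixed Borel selection of the Clarke subdifferential that equals $\nabla F$ wherever the gradient exists. A *round* consists of at most $Q$ evaluations, at points chosen from the results of earlier rounds. Algorithms are measurable and use exact real arithmetic, which is not counted.

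Euler's identity $g(x)^T(x-\beta)=\gamma(F(x)-\bar\omega)$ passes to limits and convex combinations of gradients, so it holds at every $x$. With $\omega=\gamma\bar\omega$, it becomes the equation of [1],

$$g(x)^T\beta+F(x)\gamma-\omega=g(x)^Tx.\tag{2}$$

Throughout, we put

$$\Lambda=\ln(2n\kappa),\qquad R=64\kappa\sqrt n\,r,\qquad\tau=\frac1{32\kappa\sqrt n}.$$

## 3. PARALLEL ALGORITHM

The algorithm keeps a subspace $V$, spanned by the gradients retained so far, and a matrix $S$ that shapes the sampling. With $P$ the orthogonal projector onto the current $V$, let

$$D(s)=e^{-s}P+(I-P).$$

**Step 1.** Set $V=\{0\}$ and $S=I$.

**Step 2.** Draw $Q$ independent triples $(\xi,s,\rho)$ with independent components: $\xi$ is standard Gaussian in $R^n$, $s$ is uniform on $[0,1]$, and $\rho$ is uniform on $[R,2R]$. For each triple set $z=D(s)S\xi$. In one round, evaluate at all the points $x=x_0+\rho z/\|z\|$.

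**Step 3.** Examine the points in the order drawn. If $\operatorname{dist}(g(x),V)>\tau\|g(x)\|$, retain $x$ and enlarge $V$ by $g(x)$. Let $k$ be the number of points retained in this round.

**Step 4.** If $\dim V=n$, go to Step 5. Otherwise set $\eta=\frac14\min\{1,(\ln Q/k)^{1/2}\}$, with $\eta=\frac14$ if $k=0$. Replace $S$ by $D(\eta)S$, using the enlarged $V$, and go to Step 2.

**Step 5.** Let $\mathcal A$ be the set of solutions $(\beta',\gamma',\omega')$ of Eqs. (2) at the retained points $x_1,\dots,x_n$. Set $\omega_-=F(x_1)-3R\|g(x_1)\|$.

**Step 6.** If $\mathcal A$ is a single point, return its component $\beta'$. Otherwise choose an element of $\mathcal A$ with $\gamma'\ne0$, and with $\omega'/\gamma'\le\omega_-$ if this is possible. Evaluate at $\beta'$. If $F(\beta')=\omega'/\gamma'$, return $\beta'$. If not, add Eq. (2) at $\beta'$ to the equations defining $\mathcal A$ and repeat this step.

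In the *convex variant*, Step 4 replaces $S$ by $I-P$ instead.

The idea is as follows. Suppose that a round yields only $k$ new directions. Then, over most of the sampled region, $F$ hardly depends on the coordinates outside $V$. Shrinking the coordinates in $V$ by a relative amount $k^{-1/2}$ keeps us in that region, and by homogeneity it reduces $H$ by about the same relative amount. The other coordinates are not shrunk, so $H$ cannot fall very far. Thus $\sum k^{-1/2}$ is at most logarithmic while $\sum k\le n$, which leaves room for about $n^{1/3}$ rounds.

## 4. ANALYSIS OF THE ALGORITHM

Write $V_t,P_t,D_t,S_t$ for the values at the start of round $t$. Let

$$U_t=V_t^\perp,\qquad E_t=V_{t+1}\cap U_t,\qquad k_t=\dim E_t.$$

By induction, $S_t$ maps $V_t$ into itself and is the identity on $U_t$. Except in the convex variant, it is invertible.

Call a point $x$ a *miss* for round $t$ if $\operatorname{dist}(g(x),V_{t+1})>\tau\|g(x)\|$. With $V_{t+1}$ held fixed, let $p_t$ be the probability that a fresh point, drawn as in round $t$, is a miss.

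**LEMMA 1.** *Fix $T$. In either variant, with probability at least $1-e^{-n}$,*

$$\sum_{t\le T}p_t\le 4n/Q,\tag{3}$$

*where the sum is over the rounds of Step 2 actually performed.*

*Proof.* Reveal the points one at a time. Let $I_j$ indicate that the $j$th point is retained, and let $\pi_j$ be the conditional probability of this event given the earlier points. Since $V$ only grows, $\pi_j\ge p_t$ for each of the $Q$ points of round $t$.

Put $c_0=1-e^{-1}$. The conditional mean of $e^{-I_j}$ is $1-c_0\pi_j\le e^{-c_0\pi_j}$. Hence

$$\mathbb E\exp\Big(c_0\sum\pi_j-\sum I_j\Big)\le1.$$

As $\sum I_j\le n$, Markov's inequality gives $c_0\sum\pi_j\le2n$ with probability at least $1-e^{-n}$. ∎

**LEMMA 2.** *Let $a$ be standard Gaussian in $R^k$, let $Y$ be independent of $a$, and let $0\le s\le\frac14$. For every measurable set $B$,*

$$\Pr[(e^{-s}a,Y)\in B]\le e^{2ks^2}\Pr[(a,Y)\in B]^{1/2}.$$

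*Proof.* The density of $e^{-s}a$ relative to that of $a$ has second moment

$$[1-(1-e^{-2s})^2]^{-k/2}\le(1-4s^2)^{-k/2}\le e^{4ks^2}.$$

Apply the Cauchy–Schwarz inequality. ∎

The next lemma needs only approximate homogeneity. We say that the *shell condition* holds if there is a function $\phi$, Lipschitz near the shell $R\le\|x-x_0\|\le2R$, with the following properties.

(i) The values of $\phi$ on the shell differ by at most $\ln(4\kappa)$.

(ii) At almost every point $x=x_0+\rho\theta$ of the shell, where $\|\theta\|=1$, the vector $q=\rho\nabla\phi(x)$ is a positive multiple of $g(x)$, and

$$\|q\|\le2\kappa,\qquad|q^T\theta-1|\le\tfrac18.\tag{4}$$

**LEMMA 3.** *Suppose that the shell condition holds and $Q\ge(32\kappa)^3n^2$. With probability at least $1-e^{-n}$, Steps 1–4 reach $\dim V=n$ within*

$$T_0=\big\lfloor48\Lambda+17(n\Lambda^2/\ln Q)^{1/3}\big\rfloor+1$$

*rounds.*

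*Proof.* Put $T=T_0$. Suppose that (3) holds and that $U_{T+1}\ne\{0\}$. We derive a contradiction. Define

$$\psi_\rho(z)=\phi(x_0+\rho z/\|z\|)+\ln\|z\|,\qquad\Psi_t=\mathbb E\,\psi_\rho(S_t\xi),$$

where the expectation is over fresh $\xi$ and $\rho$. We have $\mathbb E\ln\|\xi\|\le\frac12\ln n$. Also, $\|S_{T+1}\xi\|$ is at least the absolute value of a standard normal variable, and the logarithm of that absolute value has mean greater than $-1$. Therefore

$$\Psi_1-\Psi_{T+1}\le\ln(4\kappa)+\tfrac12\ln n+1\le3\Lambda.\tag{5}$$

Fix $t\le T$. Let $\eta=\eta_t$ be the value in Step 4, and consider the path

$$z(s)=D_{t+1}(s)S_t\xi,\qquad0\le s\le\eta.$$

It joins $S_t\xi$ to $S_{t+1}\xi$ and satisfies $z'(s)=-P_{t+1}z(s)$. Put $\theta=z(s)/\|z(s)\|$ and $x(s)=x_0+\rho\theta$. For each $s$, the point $x(s)$ has a density on the shell. By Fubini's theorem, for almost every $(\xi,\rho)$, property (ii) and the chain rule apply at almost every $s$. At such points

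$$\|z\|\nabla\psi_\rho(z)=q+(1-q^T\theta)\theta,\qquad z^T\nabla\psi_\rho(z)=1.$$

Writing $\Pi=I-P_{t+1}$, we obtain

$$\frac d{ds}\psi_\rho(z(s))=-1+(\Pi\theta)^T[q+(1-q^T\theta)\theta]\le-\tfrac78+\|\Pi q\|.$$

Always $\|\Pi q\|\le2\kappa$. If $x(s)$ is not a miss, then $\|\Pi q\|\le2\kappa\tau\le\frac1{16}$. Hence

$$\Psi_{t+1}-\Psi_t\le-\tfrac34\eta+2\kappa\int_0^\eta\Pr[x(s)\text{ is a miss}]\,ds.\tag{6}$$

Let $a$ and $b$ be the components of $\xi$ in $E_t$ and $U_{t+1}$. The vector that round $t$ would sample with parameter $s$, and the vector on our path, are respectively

$$e^{-s}S_tP_t\xi+a+b\qquad\text{and}\qquad e^{-s}S_tP_t\xi+e^{-s}a+b.$$

They differ only in the scaling of $a$, which has dimension $k_t$. Let $p(s)$ be the probability that the first vector gives a miss, so that $\int_0^1p(s)\,ds=p_t$. By Lemma 2 and the Cauchy–Schwarz inequality, the integral in (6) is at most $e^{2k_t\eta^2}(\eta p_t)^{1/2}$.

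Now $e^{2k_t\eta^2}\le Q^{1/8}$, $\eta\ge1/(4\sqrt n)$ and $p_t\le4n/Q$. The last term of (6) is thus at most $8\kappa n^{3/4}Q^{-3/8}\eta\le\eta/4$. Consequently $\Psi_{t+1}\le\Psi_t-\eta_t/2$, and (5) gives $\sum_{t\le T}\eta_t\le6\Lambda$.

Since $\sum k_t\le n$, at least $T/2$ rounds have $k_t\le2n/T$. It follows that

$$T\min\big\{1,(T\ln Q/(2n))^{1/2}\big\}\le48\Lambda.$$

So either $T\le48\Lambda$ or $T^3\le4608\,n\Lambda^2/\ln Q$. Both are false for $T=T_0$. ∎

In the convex variant, round $t$ samples the direction of a standard Gaussian vector $z$ of $U_t$. For convex $F\in\mathcal H(n,\kappa)$, put $w_t=\mathbb EH(z)$. Jensen's inequality gives $w_{t+1}\le w_t$. The following lemma shows that a small constant probability of a miss is enough for a definite decrease.

**LEMMA 4.** *Let $F\in\mathcal H(n,\kappa)$ be convex. Suppose that, in the convex variant, $k_t\le k$ and $p_t\le p$, where $0<k\le4n$ and $0<p\le e^{-20}$. Then*

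$$w_{t+1}\le(1-\eta/4)w_t,\qquad\text{where}\quad\eta=\min\Big\{\frac14,\Big(\frac{\ln(1/p)}{8k}\Big)^{1/2}\Big\}.$$

*Proof.* Write $z=a+b$ with $a\in E_t$ and $b\in U_{t+1}$. At $x=x_0+\rho z/\|z\|$, the vector $g(x)$ is a positive multiple of some $h\in\partial H(x-\beta)$. This subgradient satisfies $\|h\|\le\kappa$, $h^Ty\le H(y)$ for all $y$, and $h^T(x-\beta)=H(x-\beta)$. Hence

$$h^Tz\ge H(z)-(2\kappa r/R)\|z\|.$$

Unless $x$ is a miss, we also have $h^Tb\le\tau\kappa\|z\|$. So, except with probability at most $p$,

$$H(a+b)\le H(a)+\epsilon\|a+b\|,\qquad\epsilon=\frac1{16\sqrt n}\le\frac\eta4.\tag{7}$$

Let $\lambda=e^{-\eta}$, and let $B$ be the event that (7) fails for one of the four pairs $(\pm\lambda a,\pm b)$. By symmetry and Lemma 2, $\Pr B\le4p^{1/4}$. Define

$$M=\tfrac14\sum H(\pm a\pm b),\qquad\bar H(y)=\tfrac12[H(y)+H(-y)].$$

By convexity, $\bar H(a)\le M$ and $\bar H(b)\le M$. Also $\|a+b\|\le M$. Outside $B$ we have the stronger bound

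$$\bar H(b)\le\tfrac14\sum H(\pm\lambda a\pm b)\le\lambda\bar H(a)+\epsilon\|a+b\|\le(1-\eta/2)M.$$

Since $\mathbb EM=w_t$ and $\mathbb E\bar H(b)=w_{t+1}$, it remains to show that $\mathbb E[M1_B]\le w_t/2$.

Let $\sigma$ be the Lipschitz constant of $H$ on $U_t$. On this subspace $H$ is nonnegative and dominates a linear function of norm $\sigma$, so $w_t\ge\sigma/\sqrt{2\pi}$. The Gaussian Poincaré inequality gives $\operatorname{Var}H(z)\le\sigma^2$. Thus $\mathbb EM^2\le\mathbb EH(z)^2\le9w_t^2$, and

$$\mathbb E[M1_B]\le6p^{1/8}w_t\le w_t/2.\qquad∎$$

**MAIN THEOREM.** *Let $F\in\mathcal H(n,\kappa)$. Whenever either variant of the algorithm stops, it returns $\beta$. Each of the following holds with probability at least $1-e^{-n}$.*

(a) *If $Q\ge(32\kappa)^3n^2$, the algorithm stops within*

$$48\Lambda+17(n\Lambda^2/\ln Q)^{1/3}+3$$

*rounds.*

(b) *If $F$ is convex and $Q\ge1$ is arbitrary, the convex variant stops within*

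$$O\Big(\frac nQ+\Lambda+\Big(\frac{n\Lambda^2}{\ell}\Big)^{1/3}\Big),\qquad\ell=\ln(2+Qn^{-2/3}),$$

*rounds. The implied constant is absolute.*

*Proof.* We first show that Steps 5 and 6 return $\beta$ after at most two further rounds. The $n$ retained gradients are independent. So $\mathcal A$ is initially a plane, with $(\gamma',\omega')$ as coordinates, and it always contains the true triple. Euler's identity and $\gamma\ge1$ give $\omega_-\le\bar\omega$.

If $\mathcal A$ is the whole coordinate plane, or a line that avoids its origin, the ratio $\omega'/\gamma'$ takes every real value with at most one exception. If $\mathcal A$ is a line through the origin, the ratio equals $\bar\omega$. In every case the chosen element has $\omega'/\gamma'\le\bar\omega$. Therefore $F(\beta')=\omega'/\gamma'$ implies $\beta'=\beta$. If instead $F(\beta')\ne\omega'/\gamma'$, the chosen element violates Eq. (2) at $x=\beta'$, and the dimension of $\mathcal A$ falls. This can happen at most twice.

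For (a), take $\phi(x)=\ln H(x-\beta)$. On the shell,

$$\rho-r\le H(x-\beta)\le\kappa(2R+r).$$

This gives (i) and $\|q\|\le2\kappa$. By Euler's identity,

$$|q^T\theta-1|=\frac{|\nabla H(x-\beta)^T(\beta-x_0)|}{H(x-\beta)}\le\frac{\kappa r}{R-r}\le\frac18.$$

The shell condition holds, and Lemma 3 applies.

For (b), let

$$T=\big\lceil C\big(n/Q+\Lambda+(n\Lambda^2/\ell)^{1/3}\big)\big\rceil,\qquad C=64e^{20}.$$

Suppose that (3) holds and $U_{T+1}\ne\{0\}$. At least $T/2$ rounds satisfy both

$$k_t\le k=4n/T\qquad\text{and}\qquad p_t\le p=16n/(QT).$$

With $u=Qn^{-2/3}$ we have

$$QT/n\ge C\max\{1,u\ell^{-1/3}\}\ge\tfrac14C\sqrt{2+u},$$

so $\ln(1/p)\ge20+\ell/2$. Lemma 4 applies in each of these rounds. Since $w_1\le\kappa\sqrt n$ and $w_{T+1}>\frac12$, it gives $\eta T\le8\Lambda$. Thus either $T\le32\Lambda$ or $T^3\ell\le4096\,n\Lambda^2$. Both contradict the choice of $T$. ∎

In particular, if $\Lambda\le n$ and $Q=\lfloor(n/\Lambda)^{2/3}\rfloor$, the convex variant uses $O(n^{1/3}\Lambda^{2/3})$ rounds and $O(n)$ evaluations in all, with probability at least $1-e^{-n}$.

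## 5. LOWER BOUNDS

Both bounds hold already for convex functions of degree one, and they allow evaluations anywhere in $R^n$.

**THEOREM 2.** (a) *Let $\kappa\ge2$. For every randomized algorithm that uses fewer than $n$ evaluations, there is a convex $F\in\mathcal H(n,\kappa)$ on which it returns $\beta$ with probability zero.*

(b) *Let $n$ be sufficiently large, put $\nu=\ln(nQ)$, and suppose that $n\le\kappa\le e^{n/\nu}$. For every randomized algorithm that uses*

$$T\le\tfrac1{1600}(n\ln^2\kappa/\nu)^{1/3}$$

*rounds, there is a convex $F\in\mathcal H(n,\kappa)$ on which its output $\hat x$ satisfies $\Pr[\|\hat x-\beta\|<r/4]\le10/n$.*

*Proof.* Take $x_0=0$, $r=1$ and $F(x)=H(x-\beta)$. We choose $F$ at random, so it suffices to treat deterministic algorithms. In both parts $H$ is a maximum, and $g$ is the gradient of the maximizing term of least index, or zero if that term has no gradient.

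(a) Fix a polyhedral norm $H(z)=\max_jh_j^Tz$ with $\|z\|\le H(z)\le2\|z\|$. Let $\beta$ be uniform in the unit ball. A run produces one of finitely many index sequences $j_1,\dots,j_m$, with $m<n$. Two centers that produce the same sequence and have the same values $h_{j_i}^T\beta$ give the same answers, by induction, and hence the same output. So the centers that produce a given sequence and are found exactly meet each fiber of a linear map of rank less than $n$ at most once. By Fubini's theorem they form a null set.

(b) We use the following estimate [10]. If $z$ is a fixed vector of a $d$-dimensional space, $P$ projects onto a uniformly random $k$-dimensional subspace, and $0<\epsilon<1$, then

$$\Pr\Big[\big|\|Pz\|^2-\tfrac kd\|z\|^2\big|>\epsilon\tfrac kd\|z\|^2\Big]\le2e^{-k\epsilon^2/12}.\tag{8}$$

Set

$$m=\big\lfloor\tfrac1{400}(n\ln^2\kappa/\nu)^{1/3}\big\rfloor,\quad k=\lfloor n/m\rfloor,\quad\epsilon=(48\nu/k)^{1/2},\quad\lambda=e^{-2\epsilon}.$$

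The hypotheses give $2\le m\le n/(400\nu)$ and $T\le m/2$. Since $k\ge n/(2m)$, we also have $\epsilon<\frac12$ and $2\epsilon m\le\frac12\ln\kappa$.

Choose mutually orthogonal $k$-dimensional subspaces $X_1,\dots,X_m$ uniformly at random. Let $X_0$ be the orthogonal complement of their sum, and let $\Pi_i$ project onto $X_i$. Define

$$H(z)=\sqrt{m+1}\,\lambda^{-m}\max_{0\le i\le m}\lambda^i\|\Pi_iz\|.$$

Then $H(z)\ge\|z\|$, and $H$ has Lipschitz constant at most $\sqrt{m+1}\,e^{2\epsilon m}\le\kappa$. Choose $\beta$ independently and uniformly on the unit sphere.

Consider an auxiliary run in which round $t$ is answered with the maximum restricted to $i\le t$. Its evaluation points in round $t$ are determined by $\beta$ and $X_0,\dots,X_{t-1}$. Given these data, each $X_i$ with $i\ge t$ is uniformly distributed in the known space $W_t=X_t+\dots+X_m$.

For each point $x$ of that round, apply (8) to the projection of $x-\beta$ onto $W_t$ and to each such $X_i$. Taken over all rounds, the probability that any of these estimates fails is at most $2Qn^2e^{-4\nu}\le2/n^2$. When they hold, the inequality $\lambda^2(1+\epsilon)<1-\epsilon$ shows that no term with $i>t$ exceeds the term with $i=t$. The auxiliary answers are then the true ones, and the two runs coincide.

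The auxiliary output $\hat x$ depends only on $X_i$ and $\Pi_i\beta$ for $i\le T$. Given these, the projection $b$ of $\beta$ onto $W=W_{T+1}$ is uniform on a sphere in $W$, and $\dim W\ge n/4$. By (8), $\|b\|^2\ge\frac18$ except with probability $2e^{-n/192}$.

If the projection of $\hat x$ onto $W$ is nonzero, the squared cosine of its angle with $b$ has mean at most $4/n$. It therefore exceeds $\frac12$ with probability at most $8/n$. Outside these exceptional events,

$$\|\hat x-\beta\|\ge\|b\|/\sqrt2\ge\tfrac14.$$

The exceptional probabilities add to at most $10/n$ for large $n$. ∎

Combining the two theorems gives Table I.

**TABLE I.** Least number of rounds for exact minimization with probability at least $\frac12$, for large $n$ and $n\le\kappa\le\exp(n/\ln(nQ))$

| Functions | Evaluations per round | Number of rounds |
|---|---|---|
| All of $\mathcal H(n,\kappa)$ | $Q\ge(32\kappa)^3n^2$ | $\Theta((n\ln^2\kappa/\ln Q)^{1/3})$ |
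| Convex | $Q\ge n$ | $\Theta((n\ln^2\kappa/\ln Q)^{1/3})$ |
| Convex | $Q\le(n/\Lambda)^{2/3}$ | $\Theta(n/Q)$ |

For convex functions and the remaining values of $Q$, the upper and lower bounds differ by a factor $O(\ln^{1/3}n)$.

## 6. NONHOMOGENEOUS FUNCTIONS

Let $F$ now be any function that is $L$-Lipschitz near a point $\beta$, and put $\bar\omega=F(\beta)$. Assume that, for $x$ near $\beta$,

$$F(x)-\bar\omega\ge\mu\|x-\beta\|,\qquad|F(x)-\bar\omega-g(x)^T(x-\beta)|\le C_1\|x-\beta\|^{1+\delta},\tag{9}$$

where $\mu>0$ and $0<\delta\le1$. These are the sharpness and semismoothness assumptions of [7] at an isolated minimizer. The second holds, for some $\delta$, for every locally Lipschitz semialgebraic function [11].

Put $\kappa=L/\mu$. Given $x_0$ and $r\ge\|x_0-\beta\|$, a *cycle* is as follows.

**Step 1.** Run Steps 1–4 of Section 3, starting afresh whenever $T_0$ rounds pass without reaching $\dim V=n$. Let $x_1,\dots,x_n$ be the retained points, with gradients $g_1,\dots,g_n$.

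**Step 2.** Set $\omega'=F(x_0)-2Lr$. Solve for $x'$ and $d$ the systems

$$g_i^Tx'=g_i^Tx_i-F(x_i)+\omega',\qquad g_i^Td=1\qquad(i=1,\dots,n).$$

**Step 3.** Evaluate at $x'$ and return

$$x_+=x'+\frac{F(x')-\omega'}{1-g(x')^Td}\,d.$$

**THEOREM 3.** *Assume (9) and $Q\ge(32\kappa)^3n^2$. There are $K,r_0>0$, depending on $F$, such that whenever $\|x_0-\beta\|\le r\le r_0$, a cycle takes at most $2T_0+2$ rounds in expectation and gives*

$$\|x_+-\beta\|\le Kr^{1+\delta}.$$

*From such a start, repeat the cycle with $(x_0,r)$ replaced by $(x_+,r^{1+\delta/2})$. For small $\epsilon$, this reaches distance $\epsilon$ from $\beta$ in an expected $O(T_0\delta^{-1}\ln\ln(1/\epsilon))$ rounds. The method uses $L,\mu,\delta$ and $r$, but not $\bar\omega$.*

*Proof.* In the following estimates, implied constants may depend on $F$ and $n$ but not on $r$. Take $\phi=\ln(F-\bar\omega)$, so that $q=\rho g/(F-\bar\omega)$. On the shell,

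$$\mu(\rho-r)\le F-\bar\omega\le L(2R+r).$$

This gives (i) and $\|q\|\le2\kappa$. By (9), for small $r$,

$$|q^T\theta-1|\le\frac{\kappa r}{R-r}+O(r^\delta)\le\frac18.$$

Lemma 3 applies, so Step 1 needs fewer than two attempts in expectation. The evaluations at $x_0$ and $x'$ add two rounds.

The last estimate also gives $\mu/2\le\|g_i\|\le L$. By the retention rule, the matrix with rows $g_i^T$ has determinant at least $(\tau\mu/2)^n$ in absolute value. Its inverse is therefore $O(1)$, and so is $d$.

Put $\Delta=\bar\omega-\omega'$, so that $Lr\le\Delta\le2Lr$. Applying (9) at the points $x_i$ gives

$$\beta=x'+\Delta d+O(r^{1+\delta}).\tag{10}$$

In particular $\|x'-\beta\|=O(r)$. Applying (9) at $x'$ and substituting (10), we find

$$\Delta\,[1-g(x')^Td]=F(x')-\omega'+O(r^{1+\delta}).$$

Since $F(x')-\omega'\ge\Delta\ge Lr$, the bracket is at least $\frac12$ for small $r$. The coefficient of $d$ in Step 3 is thus $\Delta+O(r^{1+\delta})$, and (10) proves the error bound.

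Finally, choose $r_0\le1/e$ with $Kr_0^{\delta/2}\le1$. The inequality $\|x_0-\beta\|\le r$ is then preserved from cycle to cycle, and each cycle multiplies $\ln(1/r)$ by $1+\delta/2$. ∎

The functions in Theorem 2(b) satisfy (9) with $C_1=0$. So, in the range of the first row of Table I, order $T_0$ rounds are needed in the worst case even to reduce the distance bound by a fixed factor greater than four.

## 7. CONCLUSION

For homogeneous functions with polynomially bounded condition number, the $n+2$ successive evaluations of the homogeneous algorithm can be replaced by about $n^{1/3}$ rounds of polynomially many evaluations, and the exponent $1/3$ cannot be lowered. Convexity is not needed for this. When it is present, the total number of evaluations can also be kept at $O(n)$.

The results count rounds of evaluations in exact arithmetic, and the algorithm samples at distances of order $\kappa\sqrt n\,r$ from the starting point. The constants have not been optimized, and no numerical experiments are reported. Theorem 3 is local, and the radius $r_0$ given by its proof may be exponentially small in $n$. The optimal number of rounds for nonconvex functions with small $Q$ remains open.
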